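# The Optimal Convergence Rate of Trainable Optimizers on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A trainable optimizer computes its update from past weights and past stochastic gradients. It sees one gradient per sample and is never told which sample was drawn. Wang and Klabjan (2025) proved that such an optimizer can reduce both the weight error and the gradient approximation error at rate $\mathcal O(1/t)$ in mean square on strongly convex losses. Under the same assumptions, we construct an optimizer that reduces both errors exponentially. Its time constant is $n^2+n^{3/2}\sqrt\kappa$ up to logarithmic factors, where $n$ is the number of possible mini-batches and $\kappa$ is the condition number. For mini-batches of size one, we prove a matching lower bound for all randomized optimizers. For larger mini-batches, of size at most half the data, we show that polynomial dependence on $n$ remains necessary.

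## 1 Introduction

Training a model usually means minimizing an average $F(w)=\frac1N\sum_{i=1}^Nf_i(w)$ over $w\in\mathbb R^d$. At step $t$, a stochastic method receives $g_t=\nabla F^{\mathcal B_t}(w_t)$, where $F^{\mathcal B_t}$ is the average loss on an independent, uniformly random mini-batch of size $b$. With a feasible set $\mathcal F$, the update has the form

$$w_{t+1}=\Pi_{\mathcal F}\big(w_t-\gamma_t\widehat G_t\big),\qquad \widehat G_t=\widehat G_t(w_1,\dots,w_t;g_1,\dots,g_t).\tag{1}$$

We call any such rule, possibly randomized, an *index-free optimizer*. Examples are SGD, momentum, ADAM and the Trainable Optimizer (TO) of Wang and Klabjan (2025), which fits a model $\widehat G_t=A_tw_t+b_t$ during training.

The main theorem of Wang and Klabjan assumes that $F$ is $c$-strongly convex and that the mini-batch losses are $L$-smooth, though not necessarily convex. It bounds both $\mathbb E\|w_t-w^*\|^2$ and $\mathbb E\|\widehat G_t-\nabla F(w_t)\|^2$ by $\mathcal O(1/t)$, where $w^*$ minimizes $F$. We ask for the best rate that any rule (1) can achieve under these assumptions. Throughout,

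$$n=\binom Nb,\qquad \kappa=\frac Lc,\qquad \tau=n^2+n^{3/2}\sqrt\kappa,\qquad \Lambda=\log(en\kappa).$$

Table 1 compares our answer with earlier bounds.

| Result | Components | Gradients per sample | Criterion | Samples for error $\varepsilon$ |
|---|---|---|---|---|
| Pseudo-linear TO (Wang and Klabjan, 2025) | smooth | 1 | mean | $\mathcal O(1/\varepsilon)$ |
| Accelerated Q-SVRG (Arjevani et al., 2020a) | smooth, convex | 2 | fixed confidence | $\tilde{\mathcal O}((n^2+n\sqrt\kappa)\log\frac1\varepsilon)$ |
| Their estimator with Nesterov's method | smooth | 1 | mean | $\tilde{\mathcal O}(n^2\sqrt\kappa\log^2\frac1\varepsilon)$ |
| Earlier lower bound (see Arjevani et al., 2020a) | smooth, convex | any | mean | $\tilde\Omega(n^2+\sqrt{n\kappa}\log\frac1\varepsilon)$ |
| **Theorems 3.4 and 3.5** | smooth | 1 | mean | $\tilde\Theta((n^2+n^{3/2}\sqrt\kappa)\log\frac1\varepsilon)$ |

*Table 1: Index-free optimization of strongly convex losses, for $b=1$ and small $\varepsilon$.*

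The paper makes three contributions.

- We give an index-free optimizer whose two errors are $\mathcal O\big(t^{-1}e^{-t/(C\tau\Lambda^3)}\big)$ at every step, in every dimension, with no prescribed horizon or confidence level.
- For $b=1$, we prove that the time constant $\tau$ is optimal up to powers of $\Lambda$, for all $n\ge3$ and $\kappa\ge1$.
- For $b\le N/2$, we prove that the time constant must grow polynomially in $\binom Nb$.

Section 2 discusses earlier work. Section 3 states the algorithm and the results. The appendix contains the proofs.

## 2 Related Work

### 2.1 Learning to Optimize

Learned update rules are usually trained offline on a family of tasks (Andrychowicz et al., 2016). Wang and Klabjan (2025) train the rule on the task being solved. We keep their assumptions and their information model, but use a different optimizer. In place of fitting a matrix $A_t$, it measures how the gradient changes along each step. Our lower bounds apply to every way of parameterizing and training $\widehat G_t$.

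### 2.2 Variance Reduction

When indices are available, Katyusha X minimizes a strongly convex sum of smooth non-convex functions with time constant $\mathcal O(n+n^{3/4}\sqrt\kappa)$ (Allen-Zhu, 2018). Zhou and Gu (2019) give a corresponding lower bound under average smoothness. Our results show that in model (1), $n$ must be replaced by $n^2$ in both terms.

Arjevani (2017) proved that $\Omega(n^2)$ samples are necessary without indices. The closest work to ours is Arjevani et al. (2020a), who obtained linear convergence with high probability by rounding empirical frequencies to recover full gradients. Their Q-SVRG requires convex components and evaluates each sample at two points, so it lies outside the present setting. Their rounding estimator does apply, and we use it. Feeding it to Nesterov's method, with failure probability of order $\varepsilon$, gives the third row of Table 1. Up to powers of $\Lambda$, we improve that row by the factor $\min\{\sqrt n,\sqrt\kappa\}\log(1/\varepsilon)$.

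Our algorithm also uses the SARAH recursion (Nguyen et al., 2017) and accelerated proximal iterations (Güler, 1992; Lin et al., 2015). Its radius rule is in the spirit of probabilistic trust-region methods (Bandeira et al., 2014). Arjevani et al. (2020b) estimate gradient differences by integrating Hessian-vector products along a segment. We have no such products, and replace them by differences of matched unlabeled gradients.

Our lower bound starts from Nesterov's (2004) chain, flattened near zero as in Woodworth and Srebro (2016). It uses smooth progress gates similar to those of Arjevani et al. (2023). Peng et al. (2026) hide a chain in weak signals spread over all components, for indexed non-convex and Polyak–Łojasiewicz problems. Here the average must stay strongly convex, and each link must resist nearly $n^2$ samples, although $\mathcal O(n\log n)$ samples display every component gradient at a point.

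## 3 An Optimizer with Matched Gradients

Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. To *query* $u$ means to spend one step with $w_t=u$ and observe $g_t$. Every query counts as an iterate in our bounds.

### 3.1 The Matching Optimizer

The first subroutine is the estimator of Arjevani et al. (2020a). $\mathrm{Round}(u)$ queries $u$ exactly $\lceil2n^2\log(2n/p)\rceil$ times. It rounds the frequency of each distinct answer to the nearest multiple of $1/n$ and returns the resulting weighted sum. By Hoeffding's inequality and a union bound over at most $n$ answers, the output is exactly $\nabla F(u)$ with probability at least $1-p$.

The second subroutine estimates $\nabla F(w)-\nabla F(u)$ with only $\mathcal O(n\log(2n))$ queries. It pairs gradients observed at two nearby points of the segment $[u,w]$. The distance between these points has a random scale, which makes wrong pairings either unlikely or harmless. No separation between component gradients is assumed.

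**Algorithm 1: $\mathrm{Match}(u,w)$**

1. Set $v=w-u$ and $\eta=1/(200n)$. Draw $s\in[0,1]$ and $j\in\{1,\dots,200n^3\}$ independently and uniformly. Set $h=(\eta/2)^j$.
2. Query $u'=u+sv$ exactly $\lceil n\log(1/\eta)\rceil$ times. Let $\mathcal A$ be the set of answers.
3. Query $u''=u+\min\{s+h,1\}v$ exactly $n$ times. For each answer $g$, find a nearest $a\in\mathcal A$. Record $(g-a)/h$ if $\|g-a\|\le Lh\|v\|$, and record $0$ otherwise.
4. Return the average of the $n$ records.

Algorithm 2 combines the two subroutines to minimize $F$ over a ball. For a sufficiently large absolute constant $C_*$, its parameters are

$$\lambda=\max\{c,L/n\},\quad q=\sqrt{\frac c{2\lambda}},\quad \gamma=\frac1{50L},\quad I=\Big\lceil \frac{C_*\Lambda}q\Big\rceil,\quad E=\lceil C_*\Lambda\rceil,\quad p=\frac{10^{-7}}{IE}.$$

**Algorithm 2: $\mathrm{Solve}(u,R)$**

1. Set $\mathcal K=\{w\in\mathcal F:\|w-u\|\le R\}$ and $x=z=u$.
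2. Repeat $I$ times:
   - Set $y=(x+qz)/(1+q)$ and $u_0=u$.
   - Run $E$ epochs. An epoch sets $G_0=\mathrm{Round}(u_0)$, computes
   $$u_{k+1}=\Pi_{\mathcal K}\big(u_k-\gamma[G_k+\lambda(u_k-y)]\big),\qquad G_{k+1}=G_k+\mathrm{Match}(u_k,u_{k+1})$$
   for $0\le k<200n$, and then resets $u_0\leftarrow u_{200n}$.
   - Set $x\leftarrow u_0$, and then $z\leftarrow(1-q)z+qy+(x-y)/q$.
3. Return $x$.

A call to Solve makes a deterministic number $T_0$ of queries, all in $\mathcal K$. Since $1/q\le\sqrt2(1+\sqrt{\kappa/n})$, we have

$$T_0\le C\,IE\,n^2\Lambda\le C\tau\Lambda^3.\tag{2}$$

Solve may fail with a small constant probability. Reducing this probability to $\varepsilon$ would cost another factor $\log(1/\varepsilon)$. The outer loop instead repairs failures by letting the radius grow again.

**Algorithm 3: Matching Optimizer**

1. From any $w_1\in\mathcal F$, take $T_0$ steps $w_{t+1}=\Pi_{\mathcal F}\big(w_t-g_t/(c(t+2))\big)$.
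2. Set $u=w_{T_0+1}$ and $R=D_G/(c\sqrt{T_0})$, where $D_G$ is the gradient bound defined below.
3. Repeat indefinitely:
   - Compute $x=\mathrm{Solve}(u,R)$.
   - Halve $R$ if $\|x-u\|\le R/2$, and double it otherwise.
   - Set $u\leftarrow x$.

The successive query points $w_t$ lie in $\mathcal F$. They satisfy (1) with $\gamma_t=1/L$ and update direction $\widehat G_t=L(w_t-w_{t+1})$.

### 3.2 Analyses

We use the following hypotheses from Theorem 3.4 of Wang and Klabjan (2025).

**Assumption 3.1.**

1. $F$ is $c$-strongly convex, and its unconstrained minimizer $w^*$ lies in the compact convex set $\mathcal F$.
2. Each of the $n$ mini-batch losses is $L$-smooth on an open set containing $\mathcal F$.

By compactness, there is $D_G>0$ that bounds all mini-batch gradients on $\mathcal F$.

**Proposition 3.2.** *For $u,w\in\mathcal F$, let $v=w-u$ and $\Delta=\mathrm{Match}(u,w)$. Then*

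$$\|\mathbb E\Delta-(\nabla F(w)-\nabla F(u))\|\le\frac{L\|v\|}{40n},\qquad \mathbb E\|\Delta\|^2\le L\langle\nabla F(w)-\nabla F(u),v\rangle+\frac{2L^2\|v\|^2}n.$$

Non-convexity of the components contributes only the last term, which the proximal weight $\lambda\ge L/n$ absorbs.

**Proposition 3.3.** *Let $u\in\mathcal F$ and $R>0$, and let $w_{\mathcal K}$ minimize $F$ on $\mathcal K$. With probability at least $1-10^{-6}$, we have $\|\mathrm{Solve}(u,R)-w_{\mathcal K}\|\le R/100$.*

**Theorem 3.4.** *Under Assumption 3.1, Algorithm 3 satisfies, for every $t\ge1$,*

$$\mathbb E\|w_t-w^*\|^2\le\frac{CD_G^2}{c^2t}\exp\Big(-\frac t{C\tau\Lambda^3}\Big),\qquad \mathbb E\|\widehat G_t-\nabla F(w_t)\|^2\le\frac{C\kappa^2D_G^2}{t}\exp\Big(-\frac t{C\tau\Lambda^3}\Big).$$

The prefactors do not depend on $n$. The theorem therefore retains an $\mathcal O(1/t)$ guarantee from the first step and multiplies it by an exponentially decaying factor. The second inequality follows from the first, because $\widehat G_t$ and $\nabla F(w_t)$ both vanish at that rate.

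### 3.3 Optimality

In the next two results the optimizer may know all problem parameters and may query outside $\mathcal F$.

**Theorem 3.5.** *Let $b=1$, $n\ge3$, $L\ge c>0$ and $t\ge1$. For every index-free optimizer there is an instance of Assumption 3.1, in a sufficiently large dimension, with $\mathcal F$ the unit ball and $D_G\le4L$, such that*

$$\mathbb E\|w_t-w^*\|^2\ge\exp\big(-C\Lambda-C\Lambda^5t/\tau\big).$$

*If $\kappa\ge Cn$, the same bound holds for $\|w_t-w^*\|^2$ with probability at least $1/4$.*

On this class, for $\varepsilon\le e^{-C\Lambda}$, the number of steps needed for mean-square error $\varepsilon$ is thus $\tau\log(1/\varepsilon)$ up to powers of $\Lambda$.

**Proposition 3.6.** *Suppose that $\zeta=2\sqrt b\,n^{-1/3}<1$. There are two quadratic instances on $[-1,1]$, with $\kappa=1$ and mini-batch size $b$, such that for every index-free optimizer and every $t$, at least one of them has*

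$$\mathbb E|w_t-w^*|^2\ge\frac{(1-\zeta)^t}{64b^2n^{2/3}}.$$

For $b\le N/2$ we have $b\le\log_2n$, so the time constant is $\tilde\Omega(n^{1/3})$.

## 4 Conclusion

The assumptions that give Pseudo-linear TO its $\mathcal O(1/t)$ rate permit exponential mean-square convergence. For $b=1$, the optimal time constant is $\tilde\Theta(n^2+n^{3/2}\sqrt\kappa)$. This is a result about oracle complexity: Algorithm 1 takes very small differences in exact arithmetic, and the exponential gain begins only after $T_0$ steps. We leave open the exact logarithmic factors and the optimal power of $n$ for $b>1$.

## A Proofs

In Sections A.1–A.5, $f_1,\dots,f_n$ denote the mini-batch losses. Their average is $F$, and each query samples one of them uniformly.

### A.1 Technical Lemmas

**Lemma A.1.** *For $u,w\in\mathcal F$ there is a symmetric matrix $H$ with eigenvalues in $[c,L]$ such that $\nabla F(w)-\nabla F(u)=H(w-u)$.*

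*Proof.* Mollify $F$ and average the resulting Hessian along $[u,w]$. These averages have eigenvalues in $[c,L]$. Take a convergent subsequence as the mollification radius tends to zero. ∎

**Lemma A.2.** *In line 1 of Algorithm 3, $\mathbb E\|w_t-w^*\|^4\le27(D_G/c)^4/(t+2)^2$ for $t\le T_0+1$.*

*Proof.* Put $X_t=\|w_t-w^*\|^2$, $s=t+2$ and $\alpha=1/(cs)$. Nonexpansiveness of the projection gives

$$X_{t+1}\le X_t-2\alpha\langle g_t,w_t-w^*\rangle+\alpha^2D_G^2.$$

Square this, condition on the past, and use strong convexity:

$$\mathbb E_tX_{t+1}^2\le(1-4c\alpha)X_t^2+10\alpha^2D_G^2X_t+2\alpha^4D_G^4\le\Big(1-\frac3s\Big)X_t^2+\frac{27(D_G/c)^4}{s^3}.$$

The last step uses $10\alpha^2D_G^2X_t\le c\alpha X_t^2+25\alpha^3D_G^4/c$. Since $X_1\le(D_G/c)^2$ and $(s-2)/s^3\le(s+1)^{-2}$, the claim follows by induction. ∎

### A.2 Proof of Proposition 3.2

If $v=0$, then $\Delta=0$. Assume $v\ne0$. For a query in line 3 that samples $f_i$, define the *ideal record* $(\nabla f_i(u'')-\nabla f_i(u'))/h$. Let $\Delta^\circ$ be the average of the ideal records. Both actual and ideal records have norm at most $L\|v\|$.

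Fix $s$. Call $j$ *bad* if some distance $\|\nabla f_i(u')-\nabla f_{i'}(u')\|$ lies in $(\eta Lh\|v\|,\,2Lh\|v\|]$. These intervals are disjoint for different $j$. Hence $j$ is bad with probability at most $(n^2/2)/(200n^3)=\eta/2$.

The index $i$ of a given query in line 3 was missed in line 2 with probability at most $\eta$. Suppose that it was not missed and that $j$ is not bad. Then $\|g-a\|\le Lh\|v\|$, so $\|a-\nabla f_i(u')\|\le2Lh\|v\|$. As $j$ is not bad, this distance is in fact at most $\eta Lh\|v\|$. The record is therefore within $\eta L\|v\|$ of its ideal value. Including the exceptional events, we obtain

$$\mathbb E\|\Delta-\Delta^\circ\|\le4\eta L\|v\|,\qquad \mathbb E\|\Delta\|^2\le\mathbb E\|\Delta^\circ\|^2+8\eta L^2\|v\|^2.\tag{3}$$

Given $(s,j)$, the ideal records are independent with mean $\bar\Delta=(\nabla F(u'')-\nabla F(u'))/h$. Lemma A.1 gives $\|\bar\Delta\|^2\le L\langle\bar\Delta,v\rangle$. Thus

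$$\mathbb E\|\Delta^\circ\|^2\le L\langle\mathbb E\bar\Delta,v\rangle+L^2\|v\|^2/n.\tag{4}$$

Write $\phi(r)=\nabla F(u+rv)$. Integration over $s$ gives

$$\mathbb E[\bar\Delta\mid j]=\phi(1)-\frac1h\int_0^h\phi(r)\,dr.$$

This vector is within $Lh\|v\|/2\le\eta L\|v\|$ of $\phi(1)-\phi(0)$. By convexity of $F$, its inner product with $v$ is at most $\langle\phi(1)-\phi(0),v\rangle$. Both claims now follow from (3) and (4), since $5\eta=1/(40n)$ and $8\eta\le1/n$. ∎

### A.3 Proof of Proposition 3.3

We analyze the run in which every output of Round is replaced by the exact gradient. It coincides with the actual run except with probability $IEp=10^{-7}$.

**One epoch.** Fix $y$. Let $\Phi=F+\frac\lambda2\|\cdot-y\|^2$, let $\mathrm{prox}(y)$ minimize $\Phi$ on $\mathcal K$, and define

$$r(w)=\|w-\Pi_{\mathcal K}(w-\gamma\nabla\Phi(w))\|.$$

By Lemma A.1, the projected gradient map is a $(1-\gamma\lambda)$-contraction of $\mathcal K$. Since $\gamma\lambda\ge1/(50n)$, every $w\in\mathcal K$ satisfies

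$$\|w-\mathrm{prox}(y)\|\le50n\,r(w),\qquad r(w)\le2R.\tag{5}$$

Condition on the start of the epoch and put $m=200n$. Let $d_k=u_{k+1}-u_k$, where $u_{m+1}$ is defined by one further update, for the analysis only. Then $\|d_0\|=r(u_0)$. Write $\Delta_k=G_{k+1}-G_k$ and

$$a_k=\langle\nabla\Phi(u_{k+1})-\nabla\Phi(u_k),d_k\rangle\ge\lambda\|d_k\|^2.$$

Let $\mathbb E_k$ condition on everything before the call that produces $\Delta_k$. Proposition 3.2 and $L/n\le\lambda\le L$ give

$$\mathbb E_k\|\Delta_k\|^2\le2La_k,\qquad \mathbb E_k\|\Delta_k+\lambda d_k\|^2\le6La_k,\qquad \mathbb E_k\langle\Delta_k+\lambda d_k,d_k\rangle\ge\tfrac{39}{40}a_k.$$

Nonexpansiveness gives $\|d_{k+1}\|\le\|d_k-\gamma(\Delta_k+\lambda d_k)\|$. Hence $\mathbb E_k\|d_{k+1}\|^2\le\|d_k\|^2-\gamma a_k$, and so

$$\mathbb E\|d_k\|^2\le(1-\gamma\lambda)^k\|d_0\|^2,\qquad \gamma\sum_{k<m}\mathbb Ea_k\le\|d_0\|^2.$$

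The error $G_m-\nabla F(u_m)$ is the martingale sum $\sum_{k<m}(\Delta_k-\mathbb E_k\Delta_k)$ plus the sum of the conditional biases. The $L^2$ norms of these two sums are at most $\sqrt{2L/\gamma}\,\|d_0\|$ and $mL\|d_0\|/(40n)$, respectively. Since $r(u_m)\le\|d_m\|+\gamma\|G_m-\nabla F(u_m)\|$, we get

$$\big(\mathbb E\,r(u_m)^2\big)^{1/2}\le(e^{-2}+0.2+0.1)\,r(u_0)\le\tfrac12r(u_0).$$

By (5), the point obtained after $E$ epochs is $\mathrm{prox}(y)+\epsilon$, with $\mathbb E\|\epsilon\|\le100nR\,2^{-E}$.

**Acceleration.** Let $\Psi(y)=\min_{w\in\mathcal K}\{F(w)+\frac\lambda2\|w-y\|^2\}$. This Moreau envelope is $\lambda$-smooth, has gradient $\lambda(y-\mathrm{prox}(y))$, and is minimized at $w_{\mathcal K}$. Its strong convexity modulus is at least $c\lambda/(c+\lambda)\ge\lambda q^2$. Put

$$V=\Psi(x)-\Psi(w_{\mathcal K})+\frac{\lambda q^2}2\|z-w_{\mathcal K}\|^2.$$

First suppose $\epsilon=0$, and write $g=\nabla\Psi(y)$. The new $x$ has value at most $\Psi(y)-\|g\|^2/(2\lambda)$. Expand the square for the new $z$, using $q(z-y)=y-x$ and convexity of the squared norm. The new potential satisfies

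$$\begin{aligned}V^+\le{}&\Psi(y)-\Psi(w_{\mathcal K})+\frac{\lambda q^2}2\big[(1-q)\|z-w_{\mathcal K}\|^2+q\|y-w_{\mathcal K}\|^2\big]\\&-q\langle g,y-w_{\mathcal K}\rangle-(1-q)\langle g,y-x\rangle\ \le\ (1-q)V.\end{aligned}$$

The last inequality applies strong convexity to the first inner product and convexity to the second.

An error $\epsilon$ changes the square root of each of the two parts of $V^+$ by at most $\sqrt{\lambda/2}\,\|\epsilon\|$. For the first part, this follows from $\|\nabla\Psi\|^2\le2\lambda(\Psi-\min\Psi)$. In general, therefore,

$$\sqrt{V^+}\le(1-q/2)\sqrt V+\sqrt\lambda\,\|\epsilon\|.$$

Initially $V\le\lambda R^2$. After $I$ iterations, for $C_*$ large enough,

$$\mathbb E\|x-w_{\mathcal K}\|\le\frac{\sqrt2}q\Big(e^{-qI/2}+\frac{200n\,2^{-E}}q\Big)R\le10^{-9}R.$$

Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 3.4

At the start of a call to Solve, put

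$$a=\|u-w^*\|,\qquad Z=R+100a^2/R.$$

Primes denote values after the call and the update of $(u,R)$.

Suppose $w_{\mathcal K}\ne w^*$. Every point of the segment $(w_{\mathcal K},w^*]$ lies in $\mathcal F$ and has a smaller loss than $w_{\mathcal K}$, so it lies outside the ball. Thus $\|w_{\mathcal K}-u\|=R$ and $\langle w_{\mathcal K}-u,w^*-w_{\mathcal K}\rangle\ge0$. Whether or not $w_{\mathcal K}=w^*$, it follows that

$$a^2\ge\|u-w_{\mathcal K}\|^2+\|w_{\mathcal K}-w^*\|^2.\tag{6}$$

Say that the call succeeds if $\|x-w_{\mathcal K}\|\le R/100$. There are three cases.

- *The call succeeds and $R$ is halved.* Then $\|w_{\mathcal K}-u\|<R$, so $w_{\mathcal K}=w^*$ and $a'\le R/100$. Hence $Z'\le0.52R\le\frac34Z$.
- *The call succeeds and $R$ is doubled.* By (6), $a\ge0.49R$ and $a'\le a+R/100\le1.03a$. Hence $Z'\le62a^2/R\le\frac34Z$.
- *The call fails.* Since $x\in\mathcal K$, we still have $a'\le a+R$. Hence $Z'\le2R+200(a+R)^2/R\le402Z$.

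Proposition 3.3 now gives

$$\mathbb E[Z'^2\mid u,R]\le\big(\tfrac9{16}+402^2\cdot10^{-6}\big)Z^2\le\tfrac34Z^2.$$

By Lemma A.2, the initial potential has second moment at most $CD_G^2/(c^2T_0)$. Every query in a call lies within $R+a\le2Z$ of $w^*$. Call number $k\ge0$ occupies the steps $(k+1)T_0<t\le(k+2)T_0$. For these steps,

$$\mathbb E\|w_t-w^*\|^2\le\frac{CD_G^2}{c^2t}(k+2)\Big(\frac34\Big)^k\le\frac{CD_G^2}{c^2t}e^{-t/(4T_0)},$$

where we used $\log(4/3)>1/4$. Lemma A.2 gives the same bound for $t\le T_0$. Together with (2), this proves the first inequality. The second follows from

$$\|\widehat G_t-\nabla F(w_t)\|\le2L\|w_t-w^*\|+L\|w_{t+1}-w^*\|.\qquad∎$$

### A.5 Proof of Theorem 3.5

**Step 0: the term $n^2$.** We use a two-instance argument as in Arjevani (2017). On $[-1,1]$, let $f_i(w)=\frac c2(w-a_i)^2$ with $a_i\in\{0,1\}$. The number of ones is either $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$. The two minimizers differ by $1/n$, and each answer contributes Kullback–Leibler divergence at most $6/n^2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-6t/n^2}$. So one instance has

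$$\mathbb E|w_t-w^*|^2\ge\frac{e^{-6t/n^2}}{16n^2}.$$

This proves the theorem when $\kappa\le Cn$.

For larger $\kappa$, we build a convex chain with about $\sqrt{\kappa/n}$ links. Passing a link requires a secret key, which the answers reveal only through coins of bias about $1/n$. We then nest copies of the chain at decreasing scales. Hessian bounds below hold almost everywhere, which suffices for functions with locally Lipschitz gradients. Notation introduced from here on is local to this proof.

**Step 1: a chain with keys.** Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define $W(0)=0$ and $W'(r)=\min\{(r-1)_+,3\}$. The function $W(\|z\|)$ is convex and $1$-smooth, and its Hessian is at least $\frac12$ on $2\le\|z\|\le4$.

For an integer $\ell\ge1$ and a large absolute constant $C_0\ge1$, set

$$K=\lceil16\log(10n)\rceil,\qquad \mu=\frac1{400\ell^2},\qquad \delta=\frac\mu{10C_0},\qquad \rho=4\sqrt\ell.$$

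The variables are $z_k=(x_k,y_k)\in\mathbb R\times\mathbb R^K$ for $1\le k\le\ell+1$. Link $k\le\ell$ has a *key* $\theta_k\in\{\pm1\}^K$, and we write $v_k=\theta_k/\sqrt K$. Define

$$Q_k=\|y_k-x_kv_k\|^2,\qquad A_k=\omega\Big(\frac{\|z_k\|}{2\delta}\Big)Q_k+C_0\delta^2W\Big(\frac{\|z_k\|}\delta\Big),\qquad B_k=\big(|v_k^\top y_k-x_{k+1}|-5\delta\big)_+^2.$$

The first term of $A_k$ has an absolutely bounded Hessian, which is positive semidefinite outside $2\delta\le\|z_k\|\le4\delta$. Hence $A_k$ is convex once $C_0$ is large. Thus $A_k$ and $B_k$ are nonnegative, convex and $C$-smooth. Moreover,

$$Q_k-32\delta^2\le A_k\le Q_k+3C_0\delta\|z_k\|.\tag{7}$$

For $\alpha,\beta\ge0$, let $\sigma(\alpha,\beta)=\int_0^1\max\{\alpha,u\beta\}\,du$. The chain is

$$H(z)=(x_1-1)^2+\sum_{k=1}^\ell\sigma(A_k,B_k).$$

**Lemma A.3.**

1. *$H$ is convex and $C$-smooth, with $H(0)=1$ and $\|\nabla H(0)\|=2$.*
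2. *The minimizer $z^*$ of $H+\frac\mu2\|\cdot\|^2$ satisfies $\|z^*\|\le\rho/2$, $x_k^*\ge3/4$ for all $k$, and $\|z_k^*\|\le2$ for $k\le\ell$.*
3. *Suppose $\|z_{k+1}\|\le\delta$. If $\|z_k\|\le\delta$, link $k$ has zero value and gradient. If $|v_k^\top y_k|\le\|y_k\|/2$, it has the same value and gradient as $A_k$.*

*Proof.* (1) The function $\sigma$ is convex and nondecreasing in each argument, so each link is convex. Away from the origin, its partial derivatives are $\min\{1,\alpha/\beta\}$ and $\frac12(1-\alpha^2/\beta^2)_+$. They are bounded by one and have local Lipschitz constant $C/(\alpha+\beta)$. Nonnegativity and smoothness give $\|\nabla A_k\|^2\le CA_k$ and $\|\nabla B_k\|^2\le CB_k$. By the chain rule, the gradient of the link is locally $C$-Lipschitz where $A_k+B_k>0$. It is continuous and vanishes elsewhere, so it is globally $C$-Lipschitz. Each variable occurs in at most two links, so $H$ is $C$-smooth. All links vanish near $0$.

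(2) Consider the point with all $x_k=1$, with $y_k=v_k$ for $k\le\ell$, and with $y_{\ell+1}=0$. By (7), the regularized objective there is at most $2\mu\ell$. Hence $\|z^*\|^2\le4\ell$. Since $\sigma(\alpha,\beta)\ge\max\{\alpha,\beta/2\}$, at $z^*$ we have

$$(x_1-1)^2\le2\mu\ell,\qquad \sum_kA_k\le2\mu\ell,\qquad \sum_kB_k\le4\mu\ell.$$

By (7), $|x_k-x_{k+1}|\le\sqrt{A_k}+\sqrt{B_k}+11\delta$. Cauchy–Schwarz then gives

$$|x_k^*-1|\le(2+2\sqrt2)\ell\sqrt\mu+11\delta\ell<1/4.$$

Also $\|y_k^*-x_k^*v_k\|\le\sqrt{2\mu\ell}+6\delta<1/4$, which gives $\|z_k^*\|\le2$.

(3) In the first case $A_k=B_k=0$. In the second, $B_k>0$ forces $|v_k^\top y_k|>4\delta$, and then

$$A_k\ge Q_k\ge\|y_k\|^2-(v_k^\top y_k)^2\ge3(v_k^\top y_k)^2\ge B_k.$$

So $B_k\le A_k$ throughout the second case. The claim follows from the definition of $\sigma$ and its partial derivatives. ∎

**Step 2: masks.** Let $\delta_m=2^m\delta$, and let $S$ be the least positive integer with $\delta_{S+1}\ge4\rho$. Then $S\le C\log(2\ell)$. Put $\psi_k=\sum_{k'>k}(\|z_{k'}\|-\delta)_+^2$. For $k\le\ell$, $j\le K$ and $1\le m\le S$, define the *mask*

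$$h_{kjm}=-\frac{2x_ky_{kj}}{\sqrt K}\Big[\omega\Big(\frac{\|z_k\|}{\delta_m}\Big)-\omega\Big(\frac{\|z_k\|}{\delta_{m+1}}\Big)\Big]\Big[1-\omega\Big(\frac{50\psi_k}{\delta_m^2}\Big)\Big].$$

Masks do not depend on the keys. On the support of $h_{kjm}$ we have $\delta_m\le\|z_k\|\le4\delta_m$ and $\psi_k\le\delta_m^2/25$. We need four properties.

**(M1)** Each mask is $C$-smooth. Indeed, $\psi_k$ is $2$-smooth with $\|\nabla\psi_k\|^2=4\psi_k$. So both brackets have first and second derivatives of orders $\delta_m^{-1}$ and $\delta_m^{-2}$, while the first factor is quadratic and $\|z_k\|\le4\delta_m$.

**(M2)** For fixed $(j,m)$, masks with different $k$ have disjoint supports. Indeed, if $k'>k$ and $\|z_{k'}\|\ge\delta_m$, then $\psi_k\ge\delta_m^2/4$.

**(M3)** No support meets the ball $\|z-z^*\|\le1/4$. At a common point, Lemma A.3 would give $\delta_m\le9/4$ and $\psi_k\ge(1/2-\delta)^2>\delta_m^2/25$.

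**(M4)** If $\psi_k=0$ and $\|z_k\|\le4\rho$, the sum over $m$ telescopes. At such a point, $A_k-\sum_{j,m}\theta_{kj}h_{kjm}$ has the same value and gradient as the key-independent function

$$A_k^\circ=\omega\big(\|z_k\|/(2\delta)\big)\|z_k\|^2+C_0\delta^2W(\|z_k\|/\delta).$$

**Step 3: nesting.** Take $P$ chains $H_1,\dots,H_P$ with independent uniform keys $\theta_{sk}$. For each $s\le P$ and $k\le\ell+1$, the vector $w$ has $D$ separate slots, each a copy of $\mathbb R^{K+1}$. An independent uniform *address* $J_{sk}\in\{1,\dots,D\}$ selects one of them. The integers $P$ and $D$ are chosen below.

For a large absolute constant $C_1\ge1$, set

$$\Gamma=4+6C_1/\mu,\qquad r_s=4(4\Gamma\rho)^{-s}.$$

Let $z^s(w)$ list the selected slots of chain $s$, divided by $r_s$. Put $p_1=0$. Obtain $p_{s+1}$ from $p_s$ by writing $r_sz^{s*}$ into those slots, where $z^{s*}$ is the minimizer in Lemma A.3 for $H_s$. Then $\|z^s(w)\|\le\|w-p_s\|/r_s$.

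Write $a_s(w)=\|w-p_s\|/(\rho r_s)$ and $U_s=\{a_s\le\Gamma\}$. The set $U_1$ is the unit ball. The ball $U_{s+1}$ has radius $r_s/4$ and lies in $\{a_s<1\}$.

Let $\widetilde W$ agree with $W$ on $[0,4]$ and have derivative $(3-\mu(r-4)/(2C_1))_+$ for $r\ge4$. It is constant on $[\Gamma,\infty)$. With $\chi_s=1-\omega(a_s/2)$, define

$$\varphi_s=r_s^2\big[\chi_sH_s(z^s)+C_1\rho^2\widetilde W(a_s)\big],\qquad F(w)=\frac\mu2\|w\|^2+\sum_{s=1}^P\varphi_s(w).$$

On the support of $\chi_s$ we have $\|z^s\|\le4\rho$, so $H_s\le C\rho^2$ and $\|\nabla H_s\|\le C\rho$. Therefore $r_s^2\chi_sH_s(z^s)$ is $C$-smooth. Choose $C_1$ so that the second term of $\varphi_s$ compensates its negative curvature on $2\le a_s\le4$. Then $\varphi_s$ is $C$-smooth and behaves as follows.

- On $a_s\le1$, it equals $r_s^2H_s(z^s)$.
- On $a_s\le4$, it is convex.
- On $4\le a_s\le\Gamma$, its Hessian is at least $-\mu/2$.
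- Outside $U_s$, it is constant.

On $U_s\setminus U_{s+1}$, the earlier terms are convex $C$-smooth functions of disjoint sets of coordinates, and the later terms are constant. The same description covers $U_{P+1}$ and the complement of $U_1$. Hence $F$ is $\mu/2$-strongly convex and $C$-smooth, with $C$ independent of $P$. On $U_{P+1}$ it separates into the regularized chains and a quadratic in the unused slots, so $w^*=p_{P+1}$.

**Step 4: the components.** Assume for now that $n\ge KS$, and let $\nu$ be the largest odd integer at most $n/(KS)$. Choose $KS$ disjoint groups of $\nu$ indices, labeled by the pairs $(j,m)$. For each $(s,k)$, assign signs $\xi_{isk}\in\{\pm1\}$ within group $(j,m)$ as follows. The first member has sign $\theta_{skj}$, and the others have fixed signs summing to zero.

Put $h_{skjm}=r_s^2\chi_sh_{kjm}(z^s)$. For $i$ in group $(j(i),m(i))$, define

$$f_i=F-\sum_{s,k,j,m}\theta_{skj}h_{skjm}+n\sum_{s,k}\xi_{isk}\,h_{s,k,j(i),m(i)}.\tag{8}$$

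For an ungrouped index, omit the last sum. The average of the $f_i$ is $F$.

Each $h_{skjm}$ is $C$-smooth, by (M1) and the cutoff estimate in Step 3. By (M3), its support lies in $U_s\setminus U_{s+1}$. Together with (M2), this shows that for fixed $(j,m)$ the supports are disjoint over all $(s,k)$. Thus every $f_i$ has smoothness at most $C(1+KS+n)\le C_2n$, for an absolute constant $C_2$.

For $\kappa\ge800C_2n$, choose

$$\ell=\Big\lfloor\sqrt{\kappa/(800C_2n)}\Big\rfloor.$$

Then $C_2n\le\kappa\mu/2$. After multiplying all losses by $2c/\mu$, Assumption 3.1 holds with the prescribed $c$ and $L$ and with $\mathcal F=U_1$. Before this rescaling, $\nabla f_i(w)=\mu w$ on the boundary of $U_1$, so smoothness gives $D_G\le4L$ afterwards. The rescaling does not affect the remaining argument.

**Step 5: an ideal game.** The game passes through stages $(s,k)$, with $s\le P$ and $k\le\ell$, in lexicographic order. At stage $(s,k)$, the *disclosed data* are the keys of all earlier stages and all addresses $J_{s'k'}$ with $(s',k')\le(s,k)$. A query $w$ is a *hit* if

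$$|v_{sk}^\top y_k^s(w)|>\|y_k^s(w)\|/2.$$

A hit ends the stage. After the last stage, everything is disclosed and the game ends.

At stage $(s,k)$, form $f_i^{\rm hit}$ from (8) by deleting:

- all terms belonging to chains $s'>s$;
- the links and masks of chain $s$ with index greater than $k$;
- the summands involving $z^s_{k'}$, $k'>k$, in the functions $\psi$ of chain $s$.

Form $f_i^{\rm miss}$ from $f_i^{\rm hit}$ by replacing link $(s,k)$ with $A_k^\circ$ and deleting the terms $\theta_{skj}h_{skjm}$ of this stage from the first sum in (8). The game draws $i$ uniformly. It answers a hit with $\nabla f_i^{\rm hit}(w)$ and any other query with $\nabla f_i^{\rm miss}(w)$.

The answer to a hit uses only data disclosed at the next stage. The answer to a miss uses only the disclosed data, the group of $i$, and at most one sign $\xi_{is'k'}$ with $(s',k')\le(s,k)$. This is because the retained masks of each group still have disjoint supports. Which pair $(s',k')$ is used is determined by $w$, the group and the disclosed data. Given the group $(j,m)$, that sign has mean $\theta_{s'k'j}/\nu$.

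Call $w$ *regular* if $w\notin U_1$, or if $\|z^{s'}_{k'}(w)\|\le\delta$ for every undisclosed address $J_{s'k'}$. We claim that the game answers every regular query with the true gradient $\nabla f_i(w)$.

Outside $U_1$, all the gradients concerned equal $\mu w$. For a regular $w\in U_1$, we have $|x^s_{\ell+1}(w)|\le\delta$, whereas $x^s_{\ell+1}(p_{s+1})\ge3/4$. So $w\notin U_{s+1}$, and later chains contribute no gradient. The other deleted terms have zero value and gradient, by Lemma A.3(3) and the definition of the masks. For a miss, Lemma A.3(3) and (M4) justify the replacement by $A_k^\circ$ on the support of $\chi_s$. Off that support, the replaced terms vanish. This proves the claim.

The game and the real run can therefore be coupled to have the same queries up to and including the first irregular one. In the game, each undisclosed address is uniform given the history. A point of $U_1$ has at most $(\delta r_P)^{-2}$ slots of norm greater than $\delta r_P$. Hence, for $D$ large enough,

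$$\Pr(\text{one of }w_1,\dots,w_t\text{ is irregular})\le\frac{tP(\ell+1)}{D\delta^2r_P^2}\le\frac14.\tag{9}$$

**Step 6: the length of a stage.** Condition on the history at the start of a stage. Its key is still uniform. Consider the next $\nu^2$ queries, all answered as misses. This process agrees with the game until the first hit.

Let $\mathbb Q$ be the law obtained by replacing the observed signs of the current stage with fair coins. Under $\mathbb Q$, the queries are independent of the key. Hoeffding's inequality gives

$$\mathbb Q(\text{some query is a hit})\le2\nu^2e^{-K/8}\le1/50.$$

The likelihood ratio of the original law to $\mathbb Q$ is a product of at most $\nu^2$ factors $1+\xi\theta_{skj}/\nu$, where each $\xi$ is a fresh fair sign under $\mathbb Q$. Its second moment is at most $(1+\nu^{-2})^{\nu^2}\le e$. By Cauchy–Schwarz, the stage ends within $\nu^2$ queries with probability at most $\sqrt{e/50}<1/4$.

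Set $P=\lceil2t/(\ell\nu^2)\rceil$. By Markov's inequality, with probability at least $1/2$, fewer than half of the $P\ell$ stages end that quickly. On this event the game is unfinished at step $t$.

Combining this with (9), with probability at least $1/4$ the real query $w_t$ is regular and $J_{P,\ell+1}$ is undisclosed. Then $w_t\notin U_{P+1}$, so

$$\|w_t-w^*\|\ge r_P/4=(4\Gamma\rho)^{-P}.\tag{10}$$

If $n<KS$, take $f_i=F$ and $\nu=1$, and declare every query a hit. Step 5 applies without masks. Since $P\ell\ge2t$, the game is unfinished at step $t$, and (10) again holds with probability at least $1/4$.

In both cases $\nu\ge n/(3KS)\ge n/(C\Lambda^2)$. Also $\ell\ge\sqrt{\kappa/n}/C$ and $\log(4\Gamma\rho)\le C\Lambda$. Thus (10) gives

$$\|w_t-w^*\|^2\ge\exp\Big(-C\Lambda-\frac{C\Lambda^5t}{n^{3/2}\sqrt\kappa}\Big).$$

By averaging, some fixed choice of keys and addresses satisfies this with probability at least $1/4$. In the present range $\tau\le2n^{3/2}\sqrt\kappa$, so both claims follow. ∎

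### A.6 Proof of Proposition 3.6

Let $M=\lceil n^{1/3}\rceil$. For a function $\pi$ on $\mathbb Z$, write $\partial\pi(x)=\pi(x)-\pi(x-1)$. Take $\pi$ to be the law of the sum of two independent uniform elements of $\{0,\dots,M-1\}$. Then $\|\partial\pi\|_2^2=2/M^3$.

Draw $a_1,\dots,a_N$ independently from $\pi$. Let $P_a$ be the law of $S_{\mathcal B}=\sum_{i\in\mathcal B}a_i$ for a uniform mini-batch $\mathcal B$. With independent mini-batches $\mathcal B$ and $\mathcal B'$,

$$\|\partial P_a\|_2^2=\mathbb E_{\mathcal B,\mathcal B'}\big[2\cdot\mathbf 1\{S_{\mathcal B}=S_{\mathcal B'}\}-\mathbf 1\{|S_{\mathcal B}-S_{\mathcal B'}|=1\}\big].$$

If $|\mathcal B\setminus\mathcal B'|=k\ge1$, the expectation of the bracket over $a$ is $\|\partial(\pi^{*k})\|_2^2$. By Young's convolution inequality, this is at most $2/M^3$. The event $\mathcal B=\mathcal B'$ has probability $1/n$. Hence some fixed $a$ satisfies $\|\partial P_a\|_2^2\le4/n$.

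The support of $\partial P_a$ has at most $2bM$ points. So the total variation distance between $S_{\mathcal B}$ and $S_{\mathcal B}+1$ is at most $\frac12\sqrt{8bM/n}\le\zeta$.

For $\iota\in\{0,1\}$, consider the $N$ losses

$$f_i^{\iota}(w)=\frac c2\Big(w-\frac{a_i+\iota/b}{2M}\Big)^2.$$

The minimizers of the two full losses lie in $[0,1]$ and differ by $1/(2Mb)$. The mini-batch gradient is $c\big(w-(S_{\mathcal B}+\iota)/(2Mb)\big)$. The two runs can therefore be coupled to produce the same $w_t$ with probability at least $(1-\zeta)^t$. On that event their squared errors sum to at least $1/(8M^2b^2)$. Since $M\le2n^{1/3}$, the claim follows. ∎
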